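\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\was}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\one}{\mathbf{1}}

\title{Learning beyond the window: approximate Bayesian computation with delay reconstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Approximate Bayesian computation (ABC) for time series can be based on the Wasserstein distance between delay reconstructions, which are unordered clouds of windows of $k+1$ consecutive observations. The large-sample limit of such a cloud retains only the law of one window, yet the finite cloud, recorded with infinite precision, determines the whole series. We ask what the cloud retains when $n$ observations are recorded on a grid of $q\to\infty$ cells. We consider Markov and hidden Markov models with transition densities bounded above and below. A parameter that first affects the law of $k+1+r$ consecutive observations is learned by the small-threshold ABC posterior at the exact rate $J_r^{-1/2}$, where
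\[
J_r=\min\big\{n,\ \max\{1,\ q^{k+1-r},\ n(q^k/n)^r\}\big\},
\]
and no method based on the cloud does better. Thus windows of length $k+1$ reveal the law of $2k+1$ observations, however slowly the grid is refined. Longer ranges become visible one at a time, at the resolutions $q^k=n^{1-1/r}$. For unrounded data, we deduce a stretched-exponential lower bound on the number of simulations that Wasserstein ABC needs when $r\geq k+2$.
\end{abstract}

\section{Introduction}

Bernton et al.\ (2019) proposed to run ABC without summary statistics, by comparing observed and synthetic data in Wasserstein distance. For a time series, one of their constructions compares delay reconstructions. With a single lag, this amounts to comparing the scatter plots of the pairs $(y_t,y_{t+1})$.

They make two observations about this construction that point in opposite directions. On the one hand, if all values in the series are distinct, the pairs can be chained together in only one way. Nothing is lost, and the ABC posterior tends to the full posterior as the threshold vanishes (their Section 4.2.1). On the other hand, the scatter plot converges to the law of a pair, which need not identify the model. In their stochastic volatility experiment, the parameter governing long-range dependence remains close to its prior until a further summary is added (their Section 5.4).

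The first observation uses every digit of the data, and the second disregards all fluctuations around the limit. It is natural to ask how much precision a delay reconstruction needs in order to carry information about dependence longer than its window, and how much information it then carries. We answer both questions, up to constants, for every window length, every range of dependence and every rate at which the precision grows.

For the scatter plot of pairs, recorded on $q$ levels, the answer is as follows. Dependence at lag $2$ can be learned as soon as $q\to\infty$. Dependence at lag $3$ can be learned if and only if $q\gg n^{1/2}$, at lag $4$ if and only if $q\gg n^{2/3}$, and so on. All these transitions take place while a typical level is visited polynomially many times, and they occur even if the limit of the scatter plot does not depend on the parameter.

\subsection{Set-up, notation and delay reconstructions}

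The observations $y_{1:n}$ lie in $\mathcal{Y}=[0,1]^d$ and come from a stationary process with law $\PP_\theta$, where $\theta\in\HH\subset\mathbb{R}^{d_\theta}$. Fix $k\geq1$. The delay reconstruction $\tilde y$ is the empirical distribution of the windows $\tilde y_t=y_{t:t+k}$, for $1\leq t\leq n-k$.

Divide $\mathcal{Y}$ into $q=q_n$ congruent cubes, let $\XX$ be the set of their centers, and let $x_t\in\XX$ be the rounded value of $y_t$. We call elements of $\XX$ letters, and finite strings of letters words. The reconstruction of the rounded series is equivalent to the \emph{table}
\[
N(w)=\#\{t\leq n-k:\ \tilde x_t=w\},\qquad w\in\XX^{k+1},
\]
whose law is denoted by $\PP^N_\theta$. We write $\TV$ for total variation distance, and $\was$ for the Wasserstein distance of any fixed order at least one, with Euclidean ground distance. Constants $C$ may change from line to line. They may depend on the model and on $k$, but not on $n$, $q$ or $\theta$.

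\subsection{Approximate Bayesian computation with rounded data}

Given a prior $\pi$ and a threshold $\varepsilon$, Wasserstein ABC (WABC) draws $\theta\sim\pi$, simulates a series from $\PP_\theta$, and accepts if its reconstruction is within $\was$-distance $\varepsilon$ of the observed one. If both series are rounded, the distance takes finitely many values, and vanishes exactly when the tables agree. For all small enough $\varepsilon$, the WABC posterior is therefore
\[
\pi(d\theta\mid N)\propto\pi(d\theta)\,\PP^N_\theta(N).
\]
The Hilbert and swapping distances of Bernton et al.\ (2019) have the same limit. Moreover, any procedure that uses the rounded data only through their reconstruction is a function of $N$, possibly randomized. Lower bounds for the table thus apply to all distances and all thresholds.

\subsection{Related works and plan}

The concentration results for ABC of Frazier et al.\ (2018), Bernton et al.\ (2019) and Legramanti et al.\ (2025) locate the parameter through the limit of the summary, or of the empirical distribution. They do not give concentration for parameters on which this limit does not depend, which are our subject. For dynamical systems, Duan et al.\ (2026) study a different loss of information, caused by a delay map that is not injective.

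Recovering a string from its table is the problem of sequencing by hybridization. For uniform strings, with fixed alphabet and growing $k$, the transition to unique recovery is at $q^k\asymp n^2$ (Dyer et al., 1994; Arratia et al., 1996). We estimate the law of the string instead, and find that the parametric rate is already reached at $q^k\asymp n$.

The closest statistical work concerns the broken sample problem, in which independent pairs are observed without their pairing (DeGroot and Goel, 1980; Bai and Hsing, 2005). Jiao et al.\ (2025) characterize when dependence can be detected from one broken sample. When $k=1$, the predecessors and successors of each letter resemble a broken sample, and our statistic for lag $2$ is essentially a sum of $q$ inner-product statistics of the kind they use. The impossibility results in that literature involve a single uniformly random matching and a null hypothesis of independence. Here the dependence must pass through several lost matchings in succession, the matchings must form a single path, and both hypotheses are dependent processes. To our knowledge, neither the rates nor the sequence of transitions has been obtained before.

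The proofs use regeneration (Athreya and Ney, 1978), cumulant expansions (Leonov and Shiryaev, 1959), Charlier expansions of signed measures as in Poisson approximation (e.g.\ Roos, 1999), and the testing approach to posterior concentration (Le Cam, 1973). The permutation count in Lemma \ref{lem:cycle} is a version of one by F\'eray and Vassilieva (2012).

Section \ref{sec:stat} explains where the information lies. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Long-range dependence in the table}\label{sec:stat}

For $r\geq0$, define
\begin{equation}\label{eq:J}
J_r=\min\big\{n,\ \max\{1,\ q^{k+1-r},\ n(q^k/n)^r\}\big\}.
\end{equation}
Then $J_0=n$, and $J_r$ is non-increasing in $r$. It will be the effective sample size for dependence that extends $r$ steps beyond the window.

\subsection{Illustration on a seasonal model}\label{sec:example}

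Let $d=k=1$, and let $y_t$ have conditional density $1+\theta\cos\{2\pi(y_t-y_{t-L})\}$ given the past, where $|\theta|\leq1/2$ and $L\geq2$. Any $L$ consecutive observations are independent and uniform. In particular, the reconstruction converges to the uniform distribution on the square for every $\theta$.

The following heuristic shows why $\theta$ can still be estimated. Put $r=L-1$ and suppose $q\leq n$. Form all chains of $r+1$ recorded pairs in which each pair begins with the letter that ends the previous one. There are about $n(n/q)^r$ chains, of which about $n$ are true stretches of the series. Sum $\cos\{2\pi(\text{last letter}-\text{first letter})\}$ over the chains. The true chains contribute about $n\theta/2$. If the others behave like uncorrelated noise, the squared signal-to-noise ratio is of order $\theta^2n(q/n)^r$. Theorem \ref{thm:main} confirms the resulting rates, and shows that they cannot be improved:
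\[
\begin{array}{l|ccc}
 & L=2 & L=3 & L=4\\ \hline
\text{consistent if and only if} & q\to\infty & q\gg n^{1/2} & q\gg n^{2/3}\\
\text{rate in that case, for } q\leq n & q^{-1/2} & n^{1/2}q^{-1} & nq^{-3/2}
\end{array}
\]

\subsection{Chain statistics}\label{sec:chain}

For general $k$, consecutive windows in a chain can be offset by more than one step. Two choices suffice. Let $r\geq1$ with $J_r>1$. If $q^{k+1}\geq n$, take $(g,s)=(1,r)$. Otherwise $r\leq k$, and we take $(g,s)=(r,1)$. A word $w=w_{0:k+r}$ is covered by the $s+1$ windows $w^{(i)}=w_{ig:ig+k}$, for $0\leq i\leq s$. In both cases,
\begin{equation}\label{eq:QM}
J_r=n/\bar M^s,\qquad\text{where } Q=q^{k+1-g}\text{ and }\bar M=\max(1,n/Q).
\end{equation}
Given a reference parameter $\theta_\star$ and a function $f_r$ on $\mathcal{Y}^{k+r+1}$, set
\[
T_r=\sum_{w\in\XX^{k+r+1}}f_r(w)\sum_{t_0,\dots,t_s}\ \prod_{i=0}^s\Big\{\one(\tilde x_{t_i}=w^{(i)})-\PP_{\theta_\star}(\tilde x_1=w^{(i)})\Big\},
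\]
where $t_0,\dots,t_s$ range over distinct elements of $\{1,\dots,n-k\}$. This is symmetric in the windows, hence a function of $N$. We also set $T_0=\sum_tf_0(\tilde x_t)$.

\section{Theoretical properties}\label{sec:theory}

We first determine which parameter values the table can tell apart. We then derive the concentration rates of the posterior, and finally return to unrounded data.

\subsection{Separation of parameters by the table}

The first assumption allows a latent component $y_t'$, which may be absent.

\begin{assumption}\label{as:chain}
Under $\PP_\theta$, the process $(y_t,y'_t)$ is a stationary Markov chain of order $L$. It has a transition density $p_\theta$ with respect to the product of Lebesgue measure on $\mathcal{Y}$ and a fixed probability measure. The density is continuously differentiable in $\theta$, with $C_0^{-1}\leq p_\theta\leq C_0$ and $|\nabla_\theta p_\theta|\leq C_0$.
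\end{assumption}

The second sorts the parameters by the number of consecutive observations needed to identify them.

\begin{assumption}\label{as:depth}
We have $\theta=(\theta_0,\dots,\theta_{\bar r})\in\HH=\prod_{r=0}^{\bar r}\HH_r$, where $\HH_r$ is a compact box of dimension $d_r\geq0$. For each $r$, the law of $y_{0:k+r}$ depends only on $\theta_0,\dots,\theta_r$. There is a continuous vector-valued function $f_r$ such that
\[
|\EE_\theta f_r(y_{0:k+r})-\EE_{\theta'}f_r(y_{0:k+r})|\geq|\theta_r-\theta'_r|
\]
whenever $\theta$ and $\theta'$ differ only in component $r$.
\end{assumption}

We say that $\theta_r$ has \emph{depth} $r$. The limit of the reconstruction depends only on $\theta_0$. The model of Section \ref{sec:example} satisfies both assumptions, with one parameter of depth $L-1$ and $f_{L-1}=2\cos\{2\pi(y_L-y_0)\}$.

The next two results show that the experiment generated by the table is governed by the distance
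\[
\rho_n(\theta,\theta')=\max_{0\leq r\leq\bar r}\sqrt{J_r}\,|\theta_r-\theta'_r|.
\]

\begin{proposition}\label{prop:lower}
Under Assumptions \ref{as:chain} and \ref{as:depth}, for every $\eta>0$ there is $C_\eta$ such that, for all $n>k$, all $q$ and all $\theta,\theta'\in\HH$,
\[
\TV(\PP^N_\theta,\PP^N_{\theta'})\leq\eta+C_\eta\,\rho_n(\theta,\theta').
\]
\end{proposition}

In particular, if $d_r\geq1$, no estimator of $\theta_r$ based on $N$ has error $o_P(J_r^{-1/2})$ uniformly over $\HH$.

\begin{proposition}\label{prop:upper}
Under Assumptions \ref{as:chain} and \ref{as:depth}, fix $\theta_\star\in\HH$ and $K\geq1$. Let $\mathcal{E}_K$ be the event that $|T_r-\EE_{\theta_\star}T_r|\leq Kn/\sqrt{J_r}$ for all $r\leq\bar r$ with $J_r>1$. If $n$ and $q$ are large enough, then for every $a>0$ and all $\theta\in\HH$,
\[
\PP_{\theta_\star}(\mathcal{E}_K^c)\leq C/K^2,\qquad\PP_\theta(\mathcal{E}_K)\leq C_{a,K}\{1+\rho_n(\theta,\theta_\star)\}^{-a}.
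\]
\end{proposition}

\subsection{Concentration as $n$ and $q$ increase}

\begin{assumption}\label{as:prior}
The prior has a density on $\HH$ that is bounded away from zero and infinity.
\end{assumption}

Our main result places no restriction on the relative growth of $n$ and $q$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:chain}--\ref{as:prior}, let $q_n\to\infty$. For every $\theta_\star\in\HH$, every $r$ with $d_r\geq1$ and every sequence $R_n\to\infty$,
\[
\EE_{\theta_\star}\,\pi\Big(R_n^{-1}\leq\sqrt{J_r}\,|\theta_r-\theta_{\star,r}|\leq R_n\ \Big|\ N\Big)\to1.
\]
\end{theorem}

\begin{corollary}\label{cor:consistency}
In the setting of Theorem \ref{thm:main}, the marginal posterior of $\theta_r$ is consistent for every $r\leq k$. For $r>k$, it is consistent if and only if $q^k/n^{1-1/r}\to\infty$.
\end{corollary}

There are three regimes. When $q^{k+1}\leq n$, the table is dense. Depths $1,\dots,k$ are then learned at the rates $q^{-(k+1-r)/2}$, which depend on the grid and not on the length of the series, and greater depths are not learned. When $q^k<n<q^{k+1}$, the table is sparse, and greater depths appear successively. When $q^k\geq n$, all parameters are learned at rate $n^{-1/2}$.

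\subsection{Unrounded data and positive thresholds}

Proposition \ref{prop:lower} also constrains WABC in its original form. Let $\pi_y^\varepsilon$ be the WABC posterior based on unrounded reconstructions, and let $a_y(\varepsilon)$ be the acceptance probability given the data. Rejection sampling uses $1/a_y(\varepsilon)$ simulations per accepted draw on average. To exclude effects confined to exceptional thresholds, we consider the average
\[
\bar\pi_n=\frac1{\varepsilon_n}\int_{\varepsilon_n}^{2\varepsilon_n}\pi_y^\varepsilon\,d\varepsilon,
\]
where $\varepsilon_n>0$ is any deterministic sequence.

\begin{corollary}\label{cor:cost}
Under Assumptions \ref{as:chain} and \ref{as:depth}, let $k+2\leq r\leq\bar r$ and put
\[
\zeta=\frac{r-k-1}{d\,r\,k(k+1)}.
\]
There is $c>0$ with the following property. Let $\theta$ and $\theta'$ differ only in component $r$, with $0<|\theta-\theta'|\leq c$. If $\log\{1/a_y(\varepsilon_n)\}=o_P(n^\zeta)$ under both $\PP_\theta$ and $\PP_{\theta'}$, then $\bar\pi_n$ is inconsistent at $\theta$ or at $\theta'$.
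\end{corollary}

The unrounded reconstruction does determine the series. However, with this budget WABC cannot distinguish it from a rounded version that is too coarse to reveal $\theta_r$.

\section{Discussion}\label{sec:disc}

Identifiability from the limit of a delay reconstruction is not necessary for consistency. Overlapping windows share observations, so the fluctuations of the cloud carry information about longer stretches of the series, and \eqref{eq:J} measures how much. This bears on the choice of lags. A window that covers the range of dependence gives the parametric rate. A window that covers slightly more than half of it gives consistency at any growing precision. Shorter windows require a precision polynomial in $n$.

The results have limitations. We have used consecutive lags and transition densities bounded above and below, which excludes the Gaussian autoregression and the stochastic volatility model of Bernton et al.\ (2019). Theorem \ref{thm:main} describes the small-threshold limit, and does not say that a sampler can reach it in reasonable time. We do not claim that the exponent in Corollary \ref{cor:cost} is sharp. The limiting shape of the posterior remains to be determined.

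\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arratia, R., Martin, D., Reinert, G. and Waterman, M. S. (1996). Poisson process approximation for sequence repeats, and sequencing by hybridization. \emph{J. Comput. Biol.}, 3, 425--463.
\item Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245, 493--501.
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 528--552.
\item Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81, 235--269. arXiv:1905.03747.
\item DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Ann. Statist.}, 8, 264--278.
\item Duan, Y., Zhang, Z. and Guo, Y. (2026). Wasserstein geometry of information loss in nonlinear dynamical systems. arXiv:2601.22814.
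\item Dyer, M., Frieze, A. and Suen, S. (1994). The probability of unique solutions of sequencing by hybridization. \emph{J. Comput. Biol.}, 1, 105--110.
\item F\'eray, V. and Vassilieva, E. A. (2012). Bijective enumeration of some colored permutations given by the product of two long cycles. \emph{Discrete Math.}, 312, 279--292.
\item Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105, 593--607.
\item Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 38--53.
\item Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.}, 53, 37--60.
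\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 4, 319--329.
\item Roos, B. (1999). On the rate of multivariate Poisson convergence. \emph{J. Multivariate Anal.}, 69, 120--134.
\end{list}}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $p_\theta=\delta+(1-\delta)\bar p_\theta$ with $\delta=1/(2C_0)$, so that $\delta\leq\bar p_\theta\leq2C_0$. Toss independent coins $\omega=(\omega_t)_{t\in\mathbb{Z}}$ with probability $\delta$ of heads. At a head, draw the state afresh from the reference measure. At a tail, draw it from $\bar p_\theta$. The past is forgotten after $L$ successive heads, so this constructs the stationary chain. The law of $\omega$ does not depend on $\theta$, and the letters at heads are independent and uniform.

Let $G_t$ be the least $j\geq L$ such that $t-j,\dots,t-j+L-1$ are all heads. It has an exponential moment. Given $\omega$, every transition has density at most $2C_0$ and a bounded score. Hence, for a set of times $A\subset[t,t+\ell]$ and $w\in\XX^A$,
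\begin{equation}\label{eq:basic}
\PP_\theta(x_A=w\mid\omega)\leq(2C_0/q)^{|A|},\qquad|\nabla_\theta\log\PP_\theta(x_A=w\mid\omega)|\leq C(\ell+G_t).
\end{equation}
Averaging the bound on the score over $\omega$ gives, for fixed $\ell$ and bounded $f$,
\begin{equation}\label{eq:lip}
|\nabla_\theta\PP_\theta(x_A=w)|\leq Cq^{-|A|},\qquad|\nabla_\theta\EE_\theta f(y_{0:\ell})|\leq C\sup|f|.
\end{equation}
Let $\UU$ denote the law of a sequence of independent uniform letters.

\begin{lemma}\label{lem:cum}
For $j\geq2$, the joint cumulant under $\PP_\theta$ of $\one(\tilde x_{t_1}=w_1),\dots,\one(\tilde x_{t_j}=w_j)$ is bounded in absolute value by
\[
C_j\exp\{-(\max_it_i-\min_it_i)/C_j\}\sum_{\mathcal{P}}\prod_{B\in\mathcal{P}}\UU(\tilde x_{t_i}=w_i\text{ for all }i\in B),
\]
where $\mathcal{P}$ ranges over the partitions of $\{1,\dots,j\}$.
\end{lemma}

\begin{proof}
Without the exponential factor, this follows from \eqref{eq:basic} and the expression of cumulants through moments. Now split the times into a left and a right group at their largest gap $\Delta$, which we may assume exceeds $k$. Except with probability $C\exp(-\Delta/C)$, there are $L$ successive heads between the two groups of windows. The intersection of this event with any event about the right group is independent of the left group. Using \eqref{eq:basic} on its complement, the moment indexed by any set $B$ differs from the product of its left and right parts by at most $C_j\exp(-\Delta/C)\,\UU(\tilde x_{t_i}=w_i,\ i\in B)$. The cumulant computed from the factorized moments is zero, and $j\Delta\geq\max t_i-\min t_i$.
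\end{proof}

\begin{lemma}\label{lem:cycle}
Let $v_0,\dots,v_{m-1}$ be independent and uniform on a set of $Q<m$ elements. Let $\sigma$ be an independent permutation, and put $v'_i=v_{\sigma^{-1}(i)}$. The laws of $(v,v')$ obtained when $\sigma$ is a uniform $m$-cycle, and when it is a uniform permutation, are within total variation distance $\frac12\sqrt{Q/(m-Q)}$.
\end{lemma}

\begin{proof}
The density of the first law with respect to the second is $m$ times the conditional probability, under the second, that $\sigma$ is an $m$-cycle. Therefore $1+\chi^2=m\,\PP(\sigma\tau\text{ is an $m$-cycle})$, where $\sigma$ is a uniform $m$-cycle and, independently, $\tau$ is uniform among the permutations that preserve $v$.

Let permutations act on the space of vectors in $\mathbb{R}^m$ with sum zero. There $\det(I-\sigma\tau)$ equals $m$ if $\sigma\tau$ is an $m$-cycle, and zero otherwise. Thus
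\[
1+\chi^2=\sum_j(-1)^j\,\EE\operatorname{tr}\wedge^j(\sigma\tau).
\]
The exterior powers are irreducible (Fulton and Harris, 1991, Proposition 3.12), and $\det(I-t\sigma)=1+t+\dots+t^{m-1}$. By Schur's lemma, $\EE\wedge^j\sigma=(-1)^j\binom{m-1}{j}^{-1}I$.

A uniform permutation matrix $P$ of any size has $\EE\det(I-tP)=1-t$, since its minors of order at least two have mean zero. If $v$ takes $Q'$ distinct values, it follows that $\EE\{\det(I-t\tau)\mid v\}=(1-t)^{Q'-1}$ on the sum-zero space. Hence
\[
1+\chi^2=\EE\sum_j\binom{Q'-1}{j}\Big/\binom{m-1}{j}\leq\sum_{j\geq0}(Q/m)^j=1+\frac{Q}{m-Q},
\]
and $\TV\leq\frac12\sqrt{\chi^2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

By the triangle inequality, we may assume that $\theta$ and $\theta'$ differ only in component $r$. Put $M=n/q^k$. Given $\omega$, the score of the path from time $1-G_1$ to time $n$ is a martingale with bounded increments. So $\TV(\PP^N_\theta,\PP^N_{\theta'})\leq C\sqrt n\,|\theta-\theta'|$, which settles the case $r=0$ and the case where $M$ is below any given constant. It remains to show that, for $r\geq1$ and $M$ large enough,
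\begin{equation}\label{eq:goal}
\TV(\PP^N_\theta,\PP^N_{\theta'})\leq CM^{-1/2}+C\sqrt J\,|\theta-\theta'|,\qquad J=J_r=\max\{1,q^{k+1-r},nM^{-r}\}.
\end{equation}
We cut the series into independent pieces, and use the shortest pieces as noise that conceals the others.

\paragraph{Step 1: exchangeable pieces.}
Let $L'=\max(L,k+r)$. In each maximal run of heads within $\{1,\dots,n\}$, mark each position independently with probability $1/2$. A mark proposes a \emph{joint}, consisting of the $k$ positions starting there. Accept all the proposals of a run if they lie inside it, leave at least $L'$ positions at each end, and are separated from each other by at least $k$ positions. Otherwise reject them all. From now on, $\omega$ includes the accepted joints.

If there are $m$ joints, removing them leaves inner pieces $\xi_1,\dots,\xi_{m-1}$ and two outer pieces, which together we call $\xi_0$. Let $\ell_i$ be their lengths. Every tail is separated from every joint by at least $L'$ heads. Hence, given $\omega$, the pieces and joints are independent, the joints are uniform, and the law of an inner piece depends only on its own coins.

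The probability of a configuration of coins and joints on $\{1,\dots,n\}$ is a product of three terms: the coin probabilities, a factor $1/2$ for each position in a run with joints, and a function of the length for each run without joints. Permuting the inner pieces gives another admissible configuration and changes none of these terms. We may therefore generate the series by drawing $\omega$ and the pieces, placing the inner pieces in a uniformly random order, and filling the joints with uniform letters. We condition on $\omega$ as drawn before this reordering.

There is a fixed pattern of coins and marks, beginning and ending with a tail, that creates one inner piece of length $k$ and one of length $k+1$. It occurs independently, with positive probability, in disjoint time slots of a fixed length. This has two consequences. First, for some $\gamma>0$, except with probability $C/n$, there are at least $3\gamma n$ inner pieces of each of these two lengths. They contain only heads. We work on this event, and restrict to it the expectations over $\omega$ in the upper bounds below. Second, the length of the piece containing a given time has a bounded exponential moment. So, for some $a>0$, the variables $h_i=\ell_i\exp(a\ell_i)$ satisfy
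\begin{equation}\label{eq:lengths}
\EE\sum_{i\geq1}h_i^2\leq Cn,\qquad\EE\Big\{(\ell_0+G_1)^2+\sum_{i\geq1:\,\ell_i>\sqrt M}\ell_i^2\Big\}\leq C(1+nM^{-r}).
\end{equation}

\paragraph{Step 2: reduction to a sum with Poisson noise.}
Let $\alpha_i$ and $\beta_i$ be the first and last $k$ letters of $\xi_i$. For $i=0$, use the beginning of the last piece and the end of the first. The order of the pieces is a uniform $m$-cycle $\sigma$. If $v_i$ is the joint after $\xi_i$, the joint before it is $v'_i=v_{\sigma^{-1}(i)}$. The table $N$ is the sum over $i$ of the tables of $\xi_i$, $\beta_iv_i$ and $v_i'\alpha_i$.

By Lemma \ref{lem:cycle} with $Q=q^k$, replacing $\sigma$ by a uniform permutation costs at most $CM^{-1/2}$ in total variation. After this replacement, the law of $(v,v')$ is invariant under separate permutations of $v$ and $v'$. The table can then be simulated, without knowing $\theta$, from the pooled table of the pieces and the two multisets $\{\alpha_i\}$ and $\{\beta_i\}$.

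Let $\mathcal{C}=\XX^{k+1}\sqcup\XX^k$, and write $\one_c$ for the unit vectors of $\mathbb{Z}^{\mathcal{C}}$. For a word $\xi$ with first and last $k$ letters $\alpha$ and $\beta$, define its signature
\[
\sg(\xi)=\sum_e\one_e+\one_\alpha+\one_\beta-\sum_v\one_v,
\]
where $e$ and $v$ run over the subwords of length $k+1$ and $k$, with multiplicity. Adding to the $\XX^k$-part of $\sg(\xi)$ the unit vectors of the prefixes of the words $e$ gives $\one_\alpha$. Using suffixes gives $\one_\beta$. These operations are linear, so $\xi_0$ and $\sum_{i\geq1}\sg(\xi_i)$ determine the pooled table and both multisets. Also, $\sg(c)=\one_c$ for every $c\in\mathcal{C}$.

Let $\Pi$ be the law of independent Poisson variables with means $\lambda_c=\gamma nq^{-|c|}$, where $|c|$ is the length of $c\in\mathcal{C}$. Let $\II$ index the inner pieces that contain a tail, and set
\[
X=\sum_{i\in\II}\sg(\xi_i)+Z,\qquad Z\sim\Pi*\Pi\text{ independent of the pieces}.
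\]
The variable $Z$ is a sum of signatures of uniform words, with a $\mathrm{Poisson}(2\gamma n)$ number of each length $k$ and $k+1$. Given $\omega$, these two numbers can be read from the sums of the coordinates of $X$ over $\XX^k$ and over $\XX^{k+1}$. Both are at most $3\gamma n$, except with probability $C/n$. In that case, adding fresh uniform words for the remaining pieces without tails reproduces the law of $\sum_{i\geq1}\sg(\xi_i)$.

Thus, given $\omega$ and up to an error $CM^{-1/2}$, the table is obtained from $(\xi_0,X)$ by a randomization that does not depend on $\theta$. Move the parameter at unit speed from $\theta$ to $\theta'$, and denote derivatives by dots. Let $\mathcal{L}_\omega$ be the conditional law of $(\xi_0,X)$. To prove \eqref{eq:goal}, it suffices to show that
\begin{equation}\label{eq:goal2}
\EE\|\dot{\mathcal{L}}_\omega\|_1\leq C\sqrt J
\end{equation}
at every point of the segment.

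Let $\nu_i$ be the conditional law of $\xi_i$, and let $\psi_i=\dot\nu_i/\nu_i$. Given $\omega$, the scores $\psi_i(\xi_i)$ are independent and centered. They satisfy $|\psi_i|\leq C\ell_i$ for $i\geq1$ and $|\psi_0|\leq C(\ell_0+G_1)$. Put $\II'=\{i\in\II:\ell_i\leq\sqrt M\}$. The pieces outside $\II'$ contribute to $\|\dot{\mathcal{L}}_\omega\|_1$ at most the $L^2$ norm of the sum of their scores. By \eqref{eq:lengths}, this has expectation at most $C\sqrt J$. Only the pieces in $\II'$ remain.

\paragraph{Step 3: expansion of a piece.}
We multiply signed measures on $\mathbb{Z}^{\mathcal{C}}$ by convolution, and put $D_c=\delta_{\one_c}-1$. For a polynomial $\Phi$ in the $D_c$, let $\|\Phi\|_\Pi$ be the $L^2(\Pi)$ norm of $d(\Phi\Pi)/d\Pi$. Then $\|\Phi\Pi\|_1\leq\|\Phi\|_\Pi$. The densities associated with monomials are products of Charlier polynomials. Distinct monomials are therefore orthogonal, and
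\begin{equation}\label{eq:charlier}
\Big\|\prod_cD_c^{m_c}\Big\|_\Pi^2=\prod_cm_c!\,\lambda_c^{-m_c}.
\end{equation}

For a piece $\xi$ indexed by $\II'$, let $e$ run over its subwords of length $k+1$, and $v$ over its interior subwords of length $k$, that is, all but the first and last. Then
\begin{gather*}
\delta_{\sg(\xi)}=\prod_e(1+D_e)\prod_v(1+D_v)^{-1}=\Theta(\xi)+\delta_{\sg(\xi)}\Gamma(\xi),\\
\Theta(\xi)=\prod_e(1+D_e)\prod_v\sum_{l=0}^r(-D_v)^l,\qquad\Gamma(\xi)=1-\prod_v\{1-(-D_v)^{r+1}\}.
\end{gather*}
A \emph{selection} $S$ of order $j\geq1$ is a multiset of $j$ intervals of positions in the piece. It may contain each interval of length $k+1$ at most once, and each interior interval of length $k$ at most $r+1$ times. Let $A$ be the union of the intervals, and put $D_S(w)=\prod_{I\in S}D_{w_I}$ for $w\in\XX^A$.

The polynomial $\Theta(\xi)-1$ is the sum of $\pm D_S(\xi_A)$ over the selections with multiplicities at most $r$. The sign is given by the parity of the number of intervals of length $k$. The polynomial $\Gamma(\xi)$ is a signed sum over certain selections of order at least $r+1$, which contain only intervals of length $k$.

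The map $w\mapsto(w_I)_{I\in S}$ is injective, so at most $j!/\prod_cm_c!$ words $w$ produce the monomial in \eqref{eq:charlier}. By the Cauchy--Schwarz inequality, for any function $\varphi$,
\begin{equation}\label{eq:CS}
\Big\|\sum_w\varphi(w)D_S(w)\Big\|_\Pi^2\leq j!\,\gamma^{-j}\,W(S)\,q^{|A|}\sum_w\varphi(w)^2,\qquad W(S)=n^{-j}q^{\sum_{I\in S}|I|-|A|}.
\end{equation}
Order the intervals by left endpoint, with shorter ones first in case of ties. Each meets the union of its predecessors in at most $k$ positions. Hence
\begin{equation}\label{eq:W1}
W(S)\leq n^{-1}M^{-(j-1)}.
\end{equation}
Call $S$ \emph{wide} if $A$ is not contained in $k+r$ consecutive positions, and \emph{narrow} otherwise. We claim that
\begin{equation}\label{eq:W2}
n^2W(S)\leq JM^{-(j-1-r)_+}\qquad\text{for wide }S.
\end{equation}
A wide selection has $j\geq2$. If an interval other than the first misses all its predecessors, then $n^2W(S)\leq M^{-(j-2)}$, which suffices. Otherwise $A$ is an interval, and $|A|\geq k+r+1$. For $j\leq r+1$ we then have $n^2W(S)\leq n^{2-j}q^{(k+1)(j-1)-r}$. This bound is geometric in $j$, and equals $q^{k+1-r}$ at $j=2$ and $nM^{-r}$ at $j=r+1$. For $j>r+1$, the claim follows from \eqref{eq:W1}.

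Piece $i$ has at most $\binom{2\ell_i+j-1}{j}\leq C^j\exp(a\ell_i)$ selections of order $j$. By \eqref{eq:basic}, the quantity $q^{|A|}\sum_w\varphi(w)^2$ is at most $C^j$ when $\varphi$ is the marginal of $\nu_i$ on $A$, and at most $C^j\ell_i^2$ when it is the marginal of $\dot\nu_i$. Moreover $j\leq(r+2)\sqrt M$. Over this range, and for $M$ large, a series $\sum_{j\geq j_0}C^j\sqrt{j!}\,M^{-j/2}$ is at most twice its first term. Put $\Theta_i=\sum_\xi\nu_i(\xi)\Theta(\xi)$. Summing over selections in \eqref{eq:charlier}--\eqref{eq:W1} gives
\begin{gather}
\|\Theta_i-1\|_\Pi+\|\dot\Theta_i\|_\Pi\leq Ch_in^{-1/2},\label{eq:Theta}\\
\Big\|\sum_\xi\dot\nu_i(\xi)\Gamma(\xi)\Big\|_\Pi\leq Ch_in^{-1/2}M^{-r/2},\qquad\max_{\xi\in\XX^{\ell_i}}\|\Gamma(\xi)\|_\Pi\leq Ch_iM^{-r/2}.\label{eq:Gamma}
\end{gather}

\paragraph{Step 4: cancellation of narrow selections.}
We show that
\begin{equation}\label{eq:cancel}
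\EE\Big\|\sum_{i\in\II'}\dot\Theta_i\Big\|_\Pi\leq C\sqrt J.
\end{equation}
By \eqref{eq:W2} and the same summation, wide selections contribute at most $Cn^{-1}\sqrt J\sum_ih_i$. This has expectation at most $C\sqrt J$.

Up to translation, the number of narrow selections is bounded. Fix one, $S$, with $\min A=0$, and let $\Delta_t(w)$ be the derivative of $\PP_\theta(x_{t+A}=w\mid\omega)$. It vanishes if $t+A$ contains only heads. If $t+A$ contains a tail of an inner piece, then $t+S$ is a selection of that piece, because $L'\geq k+r$. The translates of $S$ thus contribute $\pm\sum_w\{\varphi_1(w)-\varphi_2(w)\}D_S(w)$. Here $\varphi_1$ is the sum of $\Delta_t$ over all $t$ with $t+A\subset[1,n]$, and $\varphi_2$ is the part of that sum for which $t+A$ contains a tail of a piece outside $\II'$.

By Assumption \ref{as:depth}, the law of $k+r$ consecutive observations is constant along the segment. Hence $\Delta_t(w)$ has mean zero under the unrestricted law of the coins. It is a function of the coins in $[t-G_t,t+k+r]$, and is bounded by $CG_tq^{-|A|}$. For $t'>t+k+r$, the variable $\Delta_{t'}(w)\one(G_{t'}<t'-t-k-r)$ is independent of $\Delta_t(w)$. The covariances therefore decay exponentially, and $\EE\varphi_1(w)^2\leq Cnq^{-2|A|}$.

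By the bounds on the scores, $q^{|A|}\max_w|\varphi_2(w)|$ is at most a constant times the variable in braces in \eqref{eq:lengths}. From \eqref{eq:CS} and \eqref{eq:W1}, the expected contribution of the translates of $S$ is at most $Cn^{-1/2}(\sqrt n+nM^{-r})\leq C\sqrt J$. This proves \eqref{eq:cancel}.

\paragraph{Step 5: conclusion.}
The law of $\sg(\xi_i)$ is $F_i=\Theta_i+\Lambda_i$, where $\Lambda_i=\sum_\xi\nu_i(\xi)\delta_{\sg(\xi)}\Gamma(\xi)$. With all indices in $\II'$, let $F=\prod_iF_i$ and $F_{-i}=\prod_{l\neq i}F_l$. The remaining contribution to $\|\dot{\mathcal{L}}_\omega\|_1$ is at most the norm of
\[
\sum_i\dot F_iF_{-i}\Pi^2=\Big(\sum_i\dot\Theta_i\Big)F\Pi^2+\sum_i(\dot\Theta_i\Pi)\{(1-F_i)\Pi\}F_{-i}+\sum_i\dot\Lambda_iF_{-i}\Pi^2.
\]
The first term is controlled by \eqref{eq:cancel}. By \eqref{eq:Theta} and \eqref{eq:Gamma}, the second has norm at most
\[
C\sum_ih_i^2\,n^{-1/2}(n^{-1/2}+M^{-r/2}).
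\]
For the third, let $H_\xi=d\{\Gamma(\xi)\Pi\}/d\Pi$, and let $Z'\sim\Pi$ be independent of the pieces. The integral of a bounded function $\phi$ against $\sum_i\dot\Lambda_iF_{-i}\Pi$ is
\[
\EE\Big\{\phi\Big(Z'+\sum_l\sg(\xi_l)\Big)\sum_i\psi_i(\xi_i)H_{\xi_i}(Z')\ \Big|\ \omega\Big\}.
\]
Given $Z'$, the terms of the last sum are independent. Separating their conditional means from their fluctuations, and using \eqref{eq:Gamma}, bounds the norm of the third term by
\[
Cn^{-1/2}M^{-r/2}\sum_ih_i+CM^{-r/2}\Big(\sum_ih_i^2\Big)^{1/2}.
\]
By \eqref{eq:lengths}, the bounds on the second and third terms have expectation at most $C(1+\sqrt{nM^{-r}})\leq C\sqrt J$. This proves \eqref{eq:goal2}, and the proposition.\qed

\subsection{Proof of Proposition \ref{prop:upper}}

Write $u_r=\sqrt{J_r}\,|\theta_r-\theta_{\star,r}|$ and $u_{<r}=\max_{i<r}u_i$, with $u_{<0}=0$. Fix $r$ with $J_r>1$, and put $V=n^2/J_r$. We show that, for every even $j$,
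\begin{gather}
\|T_r-\EE_\theta T_r\|_{L^j(\PP_\theta)}\leq C_j\sqrt V(1+u_{<r})^{r+1},\label{eq:mom}\\
\big|(\EE_\theta-\EE_{\theta_\star})\{T_r-(n-k-r)f_r(x_{0:k+r})\}\big|\leq C\sqrt V\{(1+u_{<r})^{r+1}+u_r/q\}.\label{eq:mean}
\end{gather}
We may treat the coordinates of $f_r$ separately. For $r=0$, the left side of \eqref{eq:mean} is zero, and the cumulants of $T_0$ are $O(n)$ by Lemma \ref{lem:cum}. Let $r\geq1$, so that $V=n\bar M^s$ by \eqref{eq:QM}.

\paragraph{Step 1: cumulants.}
Expand the $j$-th cumulant of $T_r$ multilinearly. Each term is the joint cumulant of $j$ products, whose factors we arrange in $j$ rows of $s+1$ entries. By the formula of Leonov and Shiryaev (1959), it is the sum, over the partitions $\mathcal{P}$ of the entries that connect all the rows, of the product of the joint cumulants of the blocks.

Fix $\mathcal{P}$, with $b$ blocks of which $b_1$ are singletons. By \eqref{eq:lip}, a singleton contributes at most $Cu_0n^{-1/2}q^{-k-1}$. Applying Lemma \ref{lem:cum} to the other blocks produces products of $\UU$-probabilities, indexed by the refinements of $\mathcal{P}$.

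For fixed times, the sum of such a product over the $j$ words is a probability. Give each block of the refinement its own independent uniform sequence, and let each entry read the window at its own time from the sequence of its block. The sum is the probability that neighboring windows in each row agree on their overlap of $k+1-g$ letters.

Join two blocks when they contain neighboring entries. Revealing the sequences one at a time along a spanning forest shows that each edge of the forest costs a factor $1/Q$. For $\mathcal{P}$ itself the graph is connected. Splitting a block adds one vertex and at most one component, so the forest always has at least $b-1$ edges. The probability is thus at most $Q^{1-b}$.

Summing over times gives a factor $Cn$ per block. Since $2b\leq j(s+1)+b_1$, the contribution of $\mathcal{P}$ is at most
\begin{equation}\label{eq:diagram}
C_jn\bar M^{b-1}(u_0/\sqrt n)^{b_1}\leq C_ju_0^{b_1}V^{j/2}(\bar M/n)^{(j+b_1-2)/2}.
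\end{equation}
As $\bar M\leq n$, the cumulant of order $j\geq2$ is at most $C_j\{\sqrt V(1+u_0)^{s+1}\}^j$ in absolute value. This gives \eqref{eq:mom}.

\paragraph{Step 2: the mean.}
Take $j=1$. By \eqref{eq:diagram}, partitions with a singleton contribute at most $C\sqrt V(1+u_0)^{s+1}$. Suppose that there is no singleton. Call a term negligible if the probability in Step 1 is at most $Q^{-b}$. Such terms contribute in total at most $C\bar M^{(s+1)/2}\leq C\sqrt V$, under either parameter. With a single row the graph is always connected, so strict refinements of $\mathcal{P}$ are negligible.

Call the times \emph{aligned} if $t_{i'}-t_i=(i'-i)g$ whenever $i$ and $i'$ share a block. We check that non-aligned times are negligible. We use the fact that two subwords of length $l$, at different positions of a uniform word, agree with probability $q^{-l}$, even if they overlap. For $s=1$, this is the claim.

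For $g=1$, choose $i,i'$ that are consecutive in time within a block, with $0<t_{i'}-t_i\neq i'-i$. Put $l=\min(t_{i'}-t_i,k+1)$. The overlap of these two windows forces two different subwords of $w$, of length $k+1-l$, to agree. At most $q^{r+l}$ words $w$ do so. The times are distinct, so the windows cover at least $kb+r+l$ positions of the $b$ sequences in total. The probability is therefore at most $q^{-kb}=Q^{-b}$.

For aligned times, expand the cumulants of the blocks into moments and discard strict refinements. What remains is
\begin{equation}\label{eq:aligned}
n_{\mathcal{P}}\sum_wf_r(w)\prod_{B\in\mathcal{P}}\PP_\theta(x_{A_B}=w_{A_B}),\qquad A_B=\bigcup_{i\in B}[ig,ig+k],
\end{equation}
where $n_{\mathcal{P}}\leq n^b$ counts the aligned times. For $b=1$, this is $(n-k-r)\EE_\theta f_r(x_{0:k+r})$.

If $b\geq2$, then $s\geq3$, so $g=1$ and $\bar M\leq q$. For a block $B$, let $l_B=\max B-\min B$ and $z_B=l_B+1-|B|$. Then $|A_B|\geq k+|B|+\min(k,z_B)$, and the term is negligible if some $z_B\geq k$. Otherwise, change $\theta$ to $\theta_\star$ in one factor of \eqref{eq:aligned} at a time. The factor of $B$ depends only on $\theta_0,\dots,\theta_{l_B}$. We have $J_i\geq n\bar M^{-l_B}$ for $i\leq l_B$, and $2(b-1)\leq r+1-|B|=r-l_B+z_B$. By \eqref{eq:lip}, the change is at most
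\[
Cn\bar M^{b-1}q^{-z_B}(\bar M^{l_B}/n)^{1/2}\max_{i\leq l_B}u_i\leq C\sqrt V\,q^{-z_B/2}\max_{i\leq l_B}u_i.
\]
If $l_B=r$, another block lies between the endpoints of $B$, and so $z_B\geq2$. This proves \eqref{eq:mean}.

\paragraph{Step 3: the test.}
The bound on $\PP_{\theta_\star}(\mathcal{E}_K^c)$ follows from \eqref{eq:mom} and Chebyshev's inequality. The function $f_r(x_{0:k+r})-f_r(y_{0:k+r})$ tends to zero uniformly as $q\to\infty$. By \eqref{eq:lip} and Assumption \ref{as:depth}, for large $q$,
\[
n\,|(\EE_\theta-\EE_{\theta_\star})f_r(x_{0:k+r})|\geq\sqrt V(u_r/2-Cu_{<r}).
\]
We may assume that $U=\rho_n(\theta,\theta_\star)$ exceeds a large constant depending on $K$. Put $\epsilon_r=(2\bar r+2)^{r-\bar r}$, and take the least $r$ with $u_r\geq U^{\epsilon_r}$. Then $u_r$ is large, so $J_r>1$ because $\HH$ is bounded. By minimality, $(1+u_{<r})^{r+1}\leq C\sqrt{u_r}$.

For large $n$ and $q$, \eqref{eq:mean} now gives $|\EE_\theta T_r-\EE_{\theta_\star}T_r|\geq u_r\sqrt V/4$. On $\mathcal{E}_K$, it follows that $|T_r-\EE_\theta T_r|\geq u_r\sqrt V/8$. By \eqref{eq:mom} and Markov's inequality,
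\[
\PP_\theta(\mathcal{E}_K)\leq C_ju_r^{-j/2}\leq C_jU^{-j\epsilon_0/2}
\]
for every even $j$.\qed

\subsection{Proofs of Theorem \ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eta>0$ and $K\geq1$. Let $\mathcal{B}=\{\theta:\rho_n(\theta,\theta_\star)\leq\eta/C_\eta\}$. Since $\HH$ is a box and every $J_l\geq1$, we have $\pi(\mathcal{B})\geq c_\eta\prod_lJ_l^{-d_l/2}$ for some $c_\eta>0$. By Proposition \ref{prop:lower}, $\PP^N_{\theta_\star}$ is within total variation $2\eta$ of the average of $\PP^N_\theta$ under $\pi(\cdot\mid\mathcal{B})$. That average is at most $1/\pi(\mathcal{B})$ times the prior predictive law. Since $\mathcal{E}_K$ depends only on $N$, Bayes' formula gives, for any measurable $\mathcal{A}\subset\HH$,
\[
\EE_{\theta_\star}\pi(\mathcal{A}\mid N)\leq\frac C{K^2}+2\eta+\frac1{\pi(\mathcal{B})}\int_{\mathcal{A}}\PP_\theta(\mathcal{E}_K)\,\pi(d\theta).
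\]
Let $\mathcal{A}$ be the complement of the set in the theorem, and substitute $\vartheta_l=\sqrt{J_l}(\theta_l-\theta_{\star,l})$. By Proposition \ref{prop:upper} with $a=d_\theta+1$, the last term is at most
\[
C_{\eta,K}\int_{\mathbb{R}^{d_\theta}}\one\big(|\vartheta_r|\notin[R_n^{-1},R_n]\big)(1+|\vartheta|)^{-d_\theta-1}d\vartheta.
\]
This tends to zero by dominated convergence. Now let $K\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistency}]
The sequence $R_n$ may diverge arbitrarily slowly, so consistency is equivalent to $J_r\to\infty$. For $r\leq k$, we have $J_r\geq\min(n,q)$. For $r>k$, we have $q^{k+1-r}\leq1$, so $J_r\to\infty$ if and only if $n(q^k/n)^r\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
We first show that $\varepsilon_n\geq c'n^{-1/(d(k+1))}$ for large $n$ and some $c'>0$. If a synthetic series is accepted at threshold $\varepsilon$, at least half of its windows lie within $2\varepsilon$ of an observed window. They therefore lie in a set, determined by the data, of volume at most $v=Cn\varepsilon^{d(k+1)}$. The same is true of at least half of the windows in some residue class of times modulo $k+1$. The windows in a class are disjoint, and each falls in the set with probability at most $C_0^{k+1}v$ given the past. If $v$ is below a small constant, a union bound over classes and subsets gives $a_y(\varepsilon)\leq C\exp(-n/C)$. Since $\zeta<1$, the hypothesis excludes this.

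Now take $q=\lfloor n^{(r-1)/(drk)}\rfloor^d$, so that $J_r=1$. Rounding moves each window by at most $h=Cq^{-1/d}$, and $h/\varepsilon_n\leq Cn^{-\zeta}$. Let $\pi_x^\varepsilon$ be the WABC posterior obtained when only the observed series is rounded. It is a function of $N$. By the triangle inequality, the acceptance regions of $\pi_y^\varepsilon$, $\pi_x^{\varepsilon+h}$ and $\pi_y^{\varepsilon+2h}$ increase in this order. Hence
\[
\TV(\pi_y^\varepsilon,\pi_x^{\varepsilon+h})\leq1-\frac{a_y(\varepsilon)}{a_y(\varepsilon+2h)}\leq\log a_y(\varepsilon+2h)-\log a_y(\varepsilon).
\]
The function $\log a_y$ is non-decreasing and non-positive. The average of the right side over $[\varepsilon_n,2\varepsilon_n]$ is therefore at most $(2h/\varepsilon_n)\log\{1/a_y(\varepsilon_n)\}$, which is $o_P(1)$ under both parameters.

Thus $\bar\pi_n$ is within $o_P(1)$, in total variation, of a function of $N$. If it were consistent at both $\theta$ and $\theta'$, there would be a test between them based on $N$ with vanishing errors. But Proposition \ref{prop:lower} with $\eta=1/4$ gives $\TV(\PP^N_\theta,\PP^N_{\theta'})\leq1/2$ when $|\theta-\theta'|\leq c=1/(4C_{1/4})$.
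\end{proof}

\end{document}
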